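# Worst-Case Sample Complexity of LMI-based Robust Model Predictive Control from Noise-Free Vertex Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust predictive controllers for polytopic systems can be computed from data recorded at the vertices. Consider plants with $n$ states, $m$ inputs and $\zeta$ vertices whose model-based linear matrix inequalities are feasible. Then $\zeta n$ well-chosen noise-free samples certify a linear gain, whereas identification takes $\zeta(n+m)$. We show that in the worst case over such plants, with no prescribed stability margin, almost none of this saving is available in advance. Every deterministic adaptive experiment needs all $\zeta(n+m)$ samples. For $m<n$ and $\zeta\ge nm+4$, every randomized one needs at least $\zeta(n+m-2\ln(2m)/n)-4m$ in expectation, even if the vertices are controllable and a Lyapunov matrix is known. Both bounds apply to any method that certifies robust stability of a static linear gain for all models consistent with the data. With a known Lyapunov matrix and state resets, a random-order experiment attains the largest possible saving up to a factor $3\ln(2m)$ as $\zeta\to\infty$.

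## 1. Introduction

Model predictive control (MPC) of uncertain systems is often based on a polytope of linear models. In the scheme of Kothare et al. (1996), each vertex contributes one linear matrix inequality (LMI), and a solution gives a linear gain that is robustly stabilizing and respects the constraints. Obtaining a model of every vertex can be a large part of the design effort.

The informativity framework of van Waarde et al. (2020) suggests that part of this effort can be avoided, because data may certify a controller without determining the system. Nguyen et al. (2023) use this framework to replace each vertex model by a data set, and they assume that informative data can be gathered at every vertex. Once one of their inequalities is made non-strict, $n$ suitable samples per vertex are enough (Section 2). However, the suitable samples depend on the gain that is to be found.

For a single controllable system, van Waarde (2021) designs an online experiment that identifies the model with $n+m$ samples. Camlibel et al. (2025) treat input-output data, and Gramlich and Ebenbauer (2022) treat stabilizable systems. The closest work is that of Shakouri et al. (2025). They ask for the shortest experiment that is informative for stabilization, and find it for one system that is known to be stabilizable and whose trajectories stay in a proper subspace. Noise and robustness in experiment design are considered by Wang et al. (2026) and Peregudin and Dinh (2026). For systems with several modes, Bianchi et al. (2025) and Schmitz et al. (2026) derive controllers from given data. We know of no earlier lower bound for adaptive experiments on a polytopic plant beyond the rank bound $\zeta n$.

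In this paper, we determine how far the data requirement of Nguyen et al. (2023) can be reduced in the worst case, for static linear gains and with no prescribed stability margin. Deterministic experiments save nothing over identification. Randomization looks more promising, since $n+1$ random samples suffice to stabilize one controllable system. Our main result is that this advantage disappears when many vertices must share a gain. For $m<n$ and $\zeta\ge nm+4$, the expected number of vertices left unidentified is at most $4+2\zeta/n$ on some plant. A smaller saving can be achieved if the state may be reset.

Section 2 introduces the notions of informativity and experiment. Sections 3 and 4 prove the deterministic and randomized lower bounds. Section 5 gives the upper bound, Section 6 evaluates the bounds, and Section 7 concludes.

## 2. Data informativity and experiments at the vertices

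We consider the plant
$$
x(t+1)=M(t)\begin{bmatrix}x(t)\\u(t)\end{bmatrix},\qquad M(t)\in\Omega=\mathrm{Co}\{M_1,\dots,M_\zeta\},\tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and unknown vertices $M_j=[A_j\ B_j]$. The initial state $x_0$, the weights $Q,R\succ0$ and finitely many constraints $c_ix+d_iu\le1$ are given. Each constraint has $c_i=0$ or $d_i=0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $e_i$ for the unit vectors, and we set
$$
Y=\begin{bmatrix}N\\L\end{bmatrix},\qquad G(K)=\operatorname{im}\begin{bmatrix}I\\K\end{bmatrix}.
$$

**Definition 1.** The plant is *admissible* if there are $N=N^\top$ and $L$ such that
$$
\begin{bmatrix}1&x_0^\top\\x_0&N\end{bmatrix}\succ0,\qquad
\begin{bmatrix}1&c_iN+d_iL\\ *&N\end{bmatrix}\succ0\quad\text{for all }i,\tag{2}
$$
$$
\begin{bmatrix}N&M_jY\\ *&N\end{bmatrix}\succ0\quad\text{for all }j.\tag{3}
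$$
It is *$N_0$-admissible* if one can take $N=N_0$.

Admissibility means that the model-based MPC problem, with gain $K=LN^{-1}$, is feasible for some finite cost bound. No plant is admissible unless the following holds.

**Assumption 1.** $|c_ix_0|<1$ for all $i$.

Under this assumption, $N=x_0x_0^\top+sI$ and $L=0$ satisfy (2) for small $s>0$.

A *sample* at vertex $j$ is a pair $z=(x,u)$ together with the answer $M_jz$. Let $Z_j$ have the sampled pairs as its columns, and put $X_+^{(j)}=M_jZ_j$ and $S_j=\operatorname{im}Z_j$. Vertex $j$ is *identified* if $S_j=\mathbb R^{n+m}$. Our lower bounds use a weak goal, which involves neither constraints, cost nor a Lyapunov function.

**Definition 2.** The data are *informative* if some gain $K$ makes (1), with $u=Kx$, asymptotically stable for all vertices consistent with the data and all sequences $M(t)$ in their convex hull.

For one vertex, part (i) of the next lemma is due to van Waarde et al. (2020).

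**Lemma 1.** *If $K$ is as in Definition 2, then (i) $G(K)\subseteq S_j$ for all $j$, and (ii) every finite product of matrices $A+BK$ with $[A\ B]\in\Omega$ has spectral radius below one.*

**Proof.** Let $\phi=(\phi_x,\phi_u)\perp S_j$ and $h=\phi_x+K^\top\phi_u$. The vertex $M_j+sh\phi^\top$ is consistent with the data for every $s$. Its closed-loop matrix has trace $\operatorname{tr}(A_j+B_jK)+s|h|^2$, so stability forces $h=0$. This proves (i). Periodic sequences give (ii). ∎

After a Schur complement, the polytopic problem of Nguyen et al. (2023) has the constraints (2), $\Gamma:=N-\alpha^{-1}(NQN+L^\top RL)\succ0$, and the strict version of
$$
\begin{bmatrix}N-\eta I&0\\0&-Y\Gamma^{-1}Y^\top\end{bmatrix}
+\epsilon\begin{bmatrix}X_+^{(j)}\\-Z_j\end{bmatrix}\begin{bmatrix}X_+^{(j)}\\-Z_j\end{bmatrix}^{\!\top}\succeq0\quad\text{for all }j.\tag{4}
$$

**Lemma 2.** *Let $N\succ0$ and $K=LN^{-1}$. There are $\alpha,\eta,\epsilon>0$ with $\Gamma\succ0$ and (4) if and only if (3) holds and $G(K)\subseteq S_j$ for all $j$. In that case the data are informative. The strict version of (4) can hold only if every vertex is identified.*

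**Proof.** At the vector $(y,M_j^\top y+\phi)$, the quadratic form in (4) equals
$$
y^\top(N-\eta I)y-|\Gamma^{-1/2}Y^\top(M_j^\top y+\phi)|^2+\epsilon|Z_j^\top\phi|^2 .
$$
Taking $y=0$ and $\phi\perp S_j$ gives the inclusion and the last claim. Taking $\phi=0$ and using $\Gamma\preceq N$ gives (3).

Conversely, the inclusion bounds $|Y^\top\phi|$ by a constant times $|Z_j^\top\phi|$. By (3), the form with $\phi=0$ is positive definite for large $\alpha$ and small $\eta$. A large $\epsilon$ then absorbs the remaining terms.

Finally, the inclusion implies that all consistent vertices give the same closed loop, and (3) provides a common Lyapunov function for it. ∎

We therefore use the non-strict inequality (4). Sampling the $n$ columns of a feasible $Y$ at each vertex shows that every admissible plant has a data set of size $\zeta n$ for which (2) and (4) are feasible.

An *experiment* is a measurable rule that, given the earlier samples, either stops or selects the next vertex and pair $(x,u)$. A *randomized* experiment may also use a random seed. The state may be reset freely, vertices may be revisited, and the constraints may be ignored. Lower bounds in this model therefore also hold for experiments that must follow trajectories.

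A pair that already lies in $S_j$ has a known answer, so we assume that it is never selected. The number of samples is then $T=\sum_j\dim S_j$. An experiment is *valid* for a class of plants if, on each of them, it almost surely stops with informative data.

**Problem 1.** Find the smallest worst-case value of $\mathbb E\,T$ among valid experiments.

## 3. Deterministic experiments

Identifying all vertices takes $\zeta(n+m)$ samples. The following theorem shows that adaptivity alone cannot save any of them.

**Theorem 1.** *Let $n,m,\zeta\ge1$ and let Assumption 1 hold. Every deterministic experiment that is valid for all admissible plants takes $\zeta(n+m)$ samples on one of them.*

**Proof.** If $x_0=0$, replace it by a small nonzero vector, which only shrinks the admissible class. Choose coordinates with $x_0=e_1$, and put $V=\{0\}\times\mathbb R^m$.

We construct vertices $M_jz=e_1\mu_j(z)$, with linear functionals $\mu_j$, while the experiment runs. We also maintain a nonempty open set $\mathcal G\subseteq\mathbb R^m$, initially
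$$
\mathcal G=\{g:|c_ie_1+d_ig|<1\text{ for all }i\}.
$$

While $V\not\subseteq S_j$, vertex $j$ can be *fixed* as follows. Choose $\phi\perp S_j$ with $\phi_u\ne0$. Since $\mathcal G$ is open, it contains some $g_0$ with $\phi^\top(e_1,g_0)\ne0$. Set
$$
\mu_j(z)=2x_1-\frac{2\,\phi^\top z}{\phi^\top(e_1,g_0)},
$$
and intersect $\mathcal G$ with $\{g:|\mu_j(e_1,g)|<1\}$. The new set is open and contains $g_0$. Moreover, $\mu_j(z)=2x_1$ on $S_j$.

At an unfixed vertex, answer the pair $z$ by $2x_1e_1$, unless $V\subseteq S_j+\operatorname{span}z$. In that case fix the vertex first. At a fixed vertex, answer by $e_1\mu_j(z)$. When the experiment stops, fix all remaining vertices. The resulting plant agrees with all answers.

This plant is admissible. Take $g\in\mathcal G$, $K=ge_1^\top$, $N=e_1e_1^\top+sI$ and $L=KN$. The closed-loop vertices have the form $e_1f_j^\top$ with $|f_j^\top e_1|<1$. For small $s>0$ we have $f_j^\top Nf_j<1$, which gives (3). Condition (2) follows for small $s$ from the initial choice of $\mathcal G$.

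The final data are therefore informative. A vertex that was unfixed at the stop would be consistent with $[2e_1e_1^\top\ \ 0]$, which no gain stabilizes. Hence $V\subseteq S_j$ for all $j$. By Lemma 1, $S_j$ also contains the graph of a gain, so $S_j=\mathbb R^{n+m}$. ∎

**Remark 1.** These vertices need not be controllable, and their norms are not bounded in advance.

## 4. Randomized experiments

Randomization defeats Theorem 1 for a single controllable system. Sample a basis of $G(K_0)$ and the pair $(0,w)$, with $K_0$ and $w$ Gaussian. By the lemma of Heymann (1968), the controllability determinant of $(A+BK_0,Bw)$ is a nonzero polynomial in $(K_0,w)$. Almost surely, some gain $K_0+wf^\top$ is thus stabilizing, and its graph lies in the span of these $n+1$ samples.

For a polytope the answer is different. Put
$$
\ell_k=\Big\lfloor\frac{2m}{k+2}\Big\rfloor,\qquad \Lambda_m=\sum_{k=0}^{2m-2}\ell_k\le2m\ln(2m),
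$$
and note that $\ell_k=0$ for $k\ge2m-1$.

**Theorem 2.** *Let $1\le m<n$ and $\zeta\ge nm+4$, and let $N_0$ satisfy (2) with $L=0$. Let $\mathcal P$ be the class of $N_0$-admissible plants with controllable vertices. Every randomized experiment that is valid for $\mathcal P$ satisfies*
$$
\sup_{\mathcal P}\mathbb E\,T\ \ge\ \zeta\Big(n+m-\frac{\Lambda_m}{nm+1}\Big)-4m\ \ge\ \zeta\Big(n+m-\frac{2\ln(2m)}n\Big)-4m .
$$
*Moreover, on some plant in $\mathcal P$ it leaves at most $4+2\zeta/n$ vertices unidentified in expectation.*

The proof hides $D:=nm$ *tight* vertices among the others. Each imposes one approximate linear equation on $K$, and together they determine it. A tight vertex cannot be recognized until the states sampled there span $\mathbb R^n$. Most vertices thus receive $n$ samples while the gain is still undetermined. We will see that those samples, together with the graph of the final gain, span $\mathbb R^{n+m}$.

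We need two lemmas. The first uses the following fact (Harris, 1992, Proposition 18.10). If an irreducible complex projective variety of dimension $d\ge1$ spans its ambient space, then a general hyperplane section spans the hyperplane, and this section is irreducible when $d\ge2$.

**Lemma 3.** *Let $m<n$. For almost all $w_1,\dots,w_D\in\mathbb R^m$ and unit vectors $v_1,\dots,v_D\in\mathbb R^n$, the equations $w_i^\top Kv_i=b_i$ have a unique solution $K(b)$ for each $b\in\mathbb R^D$, and the following holds. Let $S\subseteq\mathbb R^{n+m}$ be any subspace with $\dim S\ge n$, and fix any $D-k$ coordinates of $b$. Then, for almost all values of the other $k$ coordinates,*
$$
\operatorname{codim}\big(S+G(K(b))\big)\le\ell_k .
$$

**Proof.** Rank-one matrices span $\mathbb R^{m\times n}$, so $D$ generic ones form a basis. The case $k=0$ is trivial because $\ell_0=m$.

Call a $k$-dimensional space $\mathcal L\subseteq\mathbb C^{m\times n}$ *degenerate* if there are subspaces $E\subseteq\mathbb C^m$ and $F\subseteq\mathbb C^n$ with
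$$
\dim E=e>\ell_k,\qquad\dim F=m-e,\qquad\Delta^\top E\subseteq F\quad\text{for all }\Delta\in\mathcal L .
$$
Put $g=n-m+e$, so that $g\ge e$. The pairs $(E,F)$ form a projective variety of dimension $(m-e)(e+g)\le2(m-e)g$. For one pair, the condition on $\Delta$ has codimension $eg$. The corresponding spaces $\mathcal L$, if any, thus have codimension $keg$ in the Grassmannian. Now $e>\ell_k$ gives $ke>2(m-e)$. Hence the degenerate spaces form a proper closed subvariety.

Let $k\le2m-1$. The rank-one matrices form an irreducible spanning projective variety of dimension $n+m-2\ge k$. Applying the quoted fact $k$ times, a general subspace of codimension $k$ is spanned by rank-one matrices. So there are $D-k$ independent complex matrices $w_iv_i^\top$ whose annihilator
$$
\mathcal L=\{\Delta:w_i^\top\Delta v_i=0\text{ for these }i\}
$$
is not degenerate. This condition on the vectors is Zariski open and invariant under scaling. It therefore holds for almost all real choices, and for all index sets of size $D-k$ at once. For $k>2m-1$, the annihilator contains one of dimension $2m-1$. Since $\ell_k=\ell_{2m-1}=0$, it is not degenerate either.

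We finish with a rank argument going back to Flanders (1962). Define
$$
H_K:S^\perp\to\mathbb R^n,\qquad H_K\phi=\phi_x+K^\top\phi_u .
$$
Its kernel is $(S+G(K))^\perp$. As the free coordinates vary, $K(b)$ runs through a translate of the real part of $\mathcal L$. The rank of $H_{K(b)}$ is maximal outside a null set.

Take $K$ of maximal rank, and suppose $\ker H_K$ has dimension $e>\ell_k$. For $\phi\in\ker H_K$ and real $\Delta\in\mathcal L$ we have $H_{K+s\Delta}\phi=s\Delta^\top\phi_u$. Thus $\Delta^\top\phi_u\in\operatorname{im}H_K$, since otherwise the rank would increase for small $s\ne0$. The space $E=\{\phi_u:\phi\in\ker H_K\}$ has dimension $e$, because $\phi_x=-K^\top\phi_u$ on the kernel. Also $\dim\operatorname{im}H_K\le m-e$. Enlarging this image to dimension $m-e$ and complexifying shows that $\mathcal L$ is degenerate, a contradiction. ∎

Let $O_1$ be the cyclic shift of $\mathbb R^n$, and let $O_2$ be the rotation by one radian in the plane of $e_1,e_2$.

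**Lemma 4.** *For each $\beta>0$, the following holds for all small $\theta>0$. If $F\in\mathbb R^{n\times n}$ and all finite products of $F$, $(1-\theta)O_1$ and $(1-\theta)O_2$ have spectral radius below one, then $\|F\|\le1+\beta$.*

**Proof.** The closure of the set of words in $O_1,O_2$ contains all rotations in the planes of $e_i,e_{i+1}$, hence all of $SO(n)$. If $\|F\|=1$, take a unit vector $v$ with $|Fv|=1$. Some $O\in SO(n)$ satisfies $OFv=v$. By continuity and compactness, there is an $l$ such that every $F$ of norm one admits a word $W$ of length at most $l$ for which $WF$ has spectral radius above $(1+\beta)^{-1/2}$. It suffices to have $(1-\theta)^l\ge(1+\beta)^{-1/2}$. ∎

**Proof of Theorem 2.** Following Yao (1977), we average over a random plant. Let $p=\zeta-4$. Draw independently a uniform $D$-element set $\mathcal J\subseteq\{1,\dots,p\}$ and, for each $j\le p$, a uniform unit vector $v_j\in\mathbb R^n$ and standard Gaussian vectors $w_j\in\mathbb R^m$, $a_j\in\mathbb R^n$. Let $K^*$ solve
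$$
w_j^\top K^*v_j=b_j:=a_j^\top v_j,\qquad j\in\mathcal J .
$$

Fix a small $\gamma>0$. We will choose $\kappa,\sigma,\delta,\theta$, in this order and independently of the experiment, with $0<\theta<\delta<1/2$.

Choose $\kappa$ with $\Pr(\|K^*\|>\kappa)\le\gamma$. Change the state coordinates so that $N_0=I$. Then scale the input so that (2) holds for $N=I$ and all $\|L\|\le\kappa$. For $j\le p$, define
$$
M_j\begin{bmatrix}x\\u\end{bmatrix}=\rho_j\,e_1v_j^\top x+\delta\,e_2(w_j^\top u-a_j^\top x)+\theta^2O_1x,\qquad
\rho_j=\begin{cases}1-\theta,&j\in\mathcal J,\\1-\delta,&j\notin\mathcal J.\end{cases}\tag{5}
$$
The last four vertices are $(1-\theta)[O_i\ \ 0]\pm\theta^2[O_1\ \ B_0]$ for $i=1,2$, where $B_0=[e_2\ 0\ \cdots\ 0]$. The terms in $\theta^2$ serve only to ensure controllability.

*Step 1: the plant lies in $\mathcal P$ with probability at least $1-2\gamma$.* Put $h_j=K^{*\top}w_j-a_j$. For small $\delta$, with probability at least $1-2\gamma$ we have $\|K^*\|\le\kappa$ and $\delta|h_j|^2\le1$ for all $j\le p$.

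Ignore the terms in $\theta^2$ for a moment. Under $K^*$, the closed-loop matrix of (5) has the two nonzero rows $\rho_jv_j^\top$ and $\delta h_j^\top$. For $j\notin\mathcal J$, its squared norm is at most $(1-\delta)^2+\delta\le1-\delta/2$. For $j\in\mathcal J$ the rows are orthogonal, so its norm is at most $\max\{1-\theta,\sqrt\delta\}$. For small $\theta$, all $\zeta$ closed-loop norms are thus at most $1-\theta$. The ignored terms add at most $\theta^2(1+\kappa)<\theta$. Hence $(N,L)=(I,K^*)$ solves (2) and (3).

At every vertex, $e_2\in\operatorname{im}B_j$ almost surely. The determinant of $[e_2\ A_je_2\ \cdots\ A_j^{n-1}e_2]$ is a polynomial in $\theta$ with leading coefficient $\pm1$. By Fubini's theorem, for almost every $\theta$ all vertices are almost surely controllable. We use only such $\theta$.

*Step 2: every certified gain is close to $K^*$.* Let $K$ satisfy Lemma 1(ii). The matrices $(1-\theta)[O_i\ \ 0]$ lie in $\Omega$, so Lemma 4 gives $\|A_j+B_jK\|\le1+\beta$ for small $\theta$. Applying this matrix to $v_j$, for $j\in\mathcal J$, yields
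$$
\delta^2\big(w_j^\top(K-K^*)v_j\big)^2\le(1+\beta+\theta^2)^2-(1-\theta)^2 .
$$
The right-hand side can be made arbitrarily small. The map $K\mapsto(w_j^\top Kv_j)_{j\in\mathcal J}$ is almost surely invertible, and its law does not depend on the parameters. So, given $\sigma$ and $\delta$, for small $\theta$ it holds with probability at least $1-\gamma$ that every such $K$ satisfies
$$
\|K-K^*\|\le\sigma.\tag{6}
$$

*Step 3: the tight vertices are found in almost uniform order.* A vertex $j\le p$ is *opened* by the sample that first makes its sampled states span $\mathbb R^n$. For the analysis only, we let the experiment open all remaining vertices after it stops. Let $S_j'$ be the span of the pairs at $j$ up to and including the opening one, so that $\dim S_j'\ge n$. Let $k_j$ be the number of unopened vertices of $\mathcal J$ just before that sample.

Given $w_j$, an answer at $j$ is equivalent to $(\rho_jv_j^\top x,\ a_j^\top x)$. Orthonormalize the states sampled at $j$ in their order of appearance. Let $\tilde v_j,\tilde a_j$ be the coordinates of $v_j,a_j$ in the resulting basis.

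We use rotation invariance, as is customary for matrix-vector queries (see, e.g., Braverman et al., 2020). Condition on the seed, on $\mathcal J$, on all $w_j$ and on the coordinates revealed so far. By induction, the unrevealed components of all $v_j$ and $a_j$ are independent. In their orthogonal complements they are uniform on a sphere and standard Gaussian, respectively. The law of the next coordinate is therefore the same for every choice of direction. Consequently, $(\tilde v_j,\tilde a_j)_j$ has the law of $(v_j,a_j)_j$ and is independent of the seed, $\mathcal J$ and $(w_j)_j$.

Write
$$
\rho_j\tilde v_j=\Big(y_j,\ \chi_j\sqrt{\rho_j^2-|y_j|^2}\Big),\qquad y_j\in\mathbb R^{n-1},\tag{7}
$$
where $\chi_j$ is an independent uniform sign. The run is a function of the seed and of the vectors $w_j$, $\tilde a_j$ and (7). The last entry of (7) is read only when $j$ is opened.

The first $n-1$ coordinates of a uniform unit vector have a density, and dilation is continuous in $L^1$. Replace the law of $y_j$ for $j\in\mathcal J$ by its law for $j\notin\mathcal J$. The right-hand side of (7) remains well defined, since now $|y_j|\le1-\delta$. For small $\delta$, uniformly in $\theta<\delta$, the replacement changes the probability of any event by at most $\gamma$.

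After the replacement, $\mathcal J$ is independent of all the other variables, and membership of $j$ affects the run only once $j$ is opened. The positions of $\mathcal J$ in the opening order then form a uniform $D$-element subset of $\{1,\dots,p\}$. Each of its $D+1$ gaps has mean size $(p-D)/(D+1)$. The vertices with $k_j=k$ consist of one gap and at most one tight vertex. Returning to the original law, we obtain
$$
\mathbb E\,\#\{j\le p:k_j=k\}\le\frac{p+1}{D+1}+p\gamma .\tag{8}
$$

*Step 4: early samples are in general position to the final graph.* We claim that $\sigma$ can be chosen, independently of $\delta$, $\theta$ and the experiment, so that with probability at least $1-\gamma$ either $\|K^*\|>\kappa$ or
$$
\operatorname{codim}\big(S_j'+G(K)\big)\le\ell_{k_j}\quad\text{for all }j\le p\text{ and all }K\text{ satisfying (6)}.\tag{9}
$$

Fix $j$. Condition on the seed, on $\mathcal J$, on all $v_i,w_i$ and on the answers preceding the opening of $j$. This determines $S_j'$, the set $\mathcal J'$ of unopened tight vertices, and $b_i$ for $i\in\mathcal J\setminus\mathcal J'$. If $\mathcal J'$ is empty, the inequality in (9) is trivial.

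Otherwise, the $b_i$ with $i\in\mathcal J'$ are conditionally independent Gaussians. The variance of $b_i$ is the squared distance of $v_i$ from the span of the states answered so far at $i$, which is at least $\tilde v_{i,n}^2$. Choose $\lambda\in(0,1)$ with $\Pr(\min_i|\tilde v_{i,n}|<\lambda)\le\gamma/2$. Whenever all these variances are at least $\lambda^2$, the conditional density of $(b_i)_{i\in\mathcal J'}$ is at most $\lambda^{-D}$.

Take a nonempty $\mathcal J'\subseteq\mathcal J$, a subspace $S$ with $\dim S\ge n$, and fixed values of $b_i$ for $i\in\mathcal J\setminus\mathcal J'$. Call $(b_i)_{i\in\mathcal J'}$ *bad* if $\|K(b)\|\le\kappa$ and some $K$ within distance $\sigma$ of $K(b)$ has $\operatorname{codim}(S+G(K))>\ell_{|\mathcal J'|}$. Let $\omega(\sigma)$ be the supremum of the Lebesgue measure of the bad set over all these choices. It depends only on $\kappa$, $\sigma$ and $(v_i,w_i)_{i\in\mathcal J}$.

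Almost surely, $\omega(\sigma)\to0$ as $\sigma\to0$. Otherwise there are bad sets of measure at least some $c>0$ along a sequence $\sigma\to0$. After passing to a subsequence, $\mathcal J'$ is constant, and both $S$ and the fixed values converge. The bad sets lie in one bounded set, so the points belonging to infinitely many of them have measure at least $c$. The codimension is upper semicontinuous in $(S,K)$. At all these points, the limits therefore satisfy $\operatorname{codim}(S+G(K(b)))>\ell_{|\mathcal J'|}$. This contradicts Lemma 3.

The claim thus fails with probability at most $\gamma/2+p\,\mathbb E\min\{1,\lambda^{-D}\omega(\sigma)\}$. By dominated convergence, this is at most $\gamma$ for small $\sigma$.

*Step 5: counting.* Choose $\sigma$ by Step 4, then $\delta$ by Steps 1 and 3, and then $\theta$ by Steps 1 and 2. On an event $\mathcal E$ of probability at least $1-4\gamma$, the plant lies in $\mathcal P$, the final data are informative for some $K$, and (6) and (9) hold.

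On $\mathcal E$, Lemma 1 gives $G(K)\subseteq S_j$. Every vertex $j\le p$ was therefore opened before the stop, and $S_j\supseteq S_j'+G(K)$. Hence $\operatorname{codim}S_j\le\ell_{k_j}$ for $j\le p$, while the last four vertices have $\operatorname{codim}S_j\le m$. By (8),
$$
\mathbb E\big[(\zeta(n+m)-T)\mathbf 1_{\mathcal E}\big]\le4m+\Big(\frac{p+1}{D+1}+p\gamma\Big)\Lambda_m .
$$
The complement of $\mathcal E$ contributes at most $4\gamma\zeta(n+m)$. Conditioning on the plant lying in $\mathcal P$ and letting $\gamma\to0$ proves the bound on $T$.

On $\mathcal E$, a vertex $j\le p$ can be unidentified only if $k_j\le2m-2$. The same averaging bounds the infimum over $\mathcal P$ of the expected number of unidentified vertices by $4+(2m-1)\zeta/(nm+1)<4+2\zeta/n$. ∎

**Remark 2.** Theorems 1 and 2 require only the informativity of Definition 2. Replacing (4) by conditions with parameter-dependent or polyhedral Lyapunov functions therefore cannot avoid them. They do not cover nonlinear or gain-scheduled feedback.

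**Remark 3.** The stability margin of the plants (5) is of order $\theta$, and the proof gives no lower bound on $\theta$. Theorem 2 makes no claim for classes with a prescribed margin.

## 5. A random-order experiment

Some saving proportional to $\zeta$ is possible. The experiment below adapts the randomized incremental method of Seidel (1991). The count of decisive constraints is the Helly argument familiar from Calafiore and Campi (2005).

**Theorem 3.** *Let $\nu=nm+n(n+1)/2+1$. There is a randomized experiment, using state resets, which on every admissible plant makes (2) and (4) feasible and satisfies*
$$
\mathbb E\,T\le\zeta(n+m)-\frac{m(\zeta-\nu)}{\nu+1}.
$$
*For $N_0$-admissible plants with $N_0$ known, the same holds with $\nu=nm+1$.*

**Proof.** Let $\xi=(N,L,\tau)\in\mathbb R^\nu$. If $N_0$ is known, put $N=\tau N_0$ and $\xi=(L,\tau)$. In (2), replace $1$ and $x_0$ by $\tau$ and $\tau x_0$. In (2) and (3), replace $\succ0$ by $\succeq I$. This defines a closed convex set $C_0$ from (2) and closed convex sets $C_1,\dots,C_\zeta$ from (3).

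By homogeneity these sets have a common point, and every common point gives the solution $(N/\tau,L/\tau)$ of (2) and (3). For a set $J$ of vertices, let $\xi_J$ be the point of least norm in $C_0\cap\bigcap_{j\in J}C_j$.

Visit the vertices in uniformly random order, with $J$ the set already visited. At the next vertex $j$, sample the $n$ columns of the matrix $Y$ belonging to $\xi_J$. The answers decide whether $\xi_J\in C_j$. If so, $\xi_{J\cup\{j\}}=\xi_J$. If not, sample $(0,e_1),\dots,(0,e_m)$ at every unidentified vertex of $J\cup\{j\}$. This identifies these vertices, so $\xi_{J\cup\{j\}}$ can be computed. In the end, each vertex is either identified or sampled on the final $Y$, and Lemma 2 applies.

Let $\xi^*$ be the final point, which does not depend on the order. The convex set $H=\{\xi\in C_0:|\xi|<|\xi^*|\}$ and the sets $C_1,\dots,C_\zeta$ have no common point. By Helly's theorem, the same is true of at most $\nu+1$ of these sets. One of them must be $H$, since $\xi^*$ lies in all the others.

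Thus there is a set $\mathcal B$ of $q\le\nu$ vertices such that $\xi_J=\xi^*$ whenever $J\supseteq\mathcal B$. No test fails after the last element of $\mathcal B$, whose expected position is $q(\zeta+1)/(q+1)$. Therefore $\mathbb E\,T\le\zeta n+m\nu(\zeta+1)/(\nu+1)$, which is the stated bound. ∎

**Remark 4.** Let $m<n$, let $N_0$ be known and as in Theorem 2, and let $\zeta\to\infty$. The best guaranteed expected saving per vertex lies between $m/(nm+2)$ and $\Lambda_m/(nm+1)$. These numbers differ by a factor below $3\ln(2m)$. For a single input they are $1/(n+2)$ and $1/(n+1)$.

## 6. Numerical Examples

The angular positioning example of Nguyen et al. (2023) has $n=2$, $m=1$ and $\zeta=2$, and uses 20 samples. By Lemma 2, four samples chosen with hindsight suffice. By Theorem 1, the best deterministic guarantee for plants of this size is six.

The table lists samples per vertex as $\zeta\to\infty$. Lower bounds are rounded down and upper bounds up.

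| $(n,m)$ | With hindsight | Randomized lower bound | Upper bound, $N_0$ known | Upper bound, $N$ free | Identification |
|---|---|---|---|---|---|
| $(2,1)$ | 2 | 2.666 | 2.750 | 2.858 | 3 |
| $(10,5)$ | 10 | 14.666 | 14.904 | 14.954 | 15 |
| $(50,10)$ | 50 | 59.908 | 59.981 | 59.995 | 60 |

## 7. Conclusions and Outlook

Informative vertex data can be much smaller than identifying data, but in the worst case an experiment cannot find them. To certify a static linear gain from noise-free samples, deterministic experiments must identify every vertex. For $m<n$ and $\zeta\ge nm+4$, randomized experiments can guarantee an expected saving of at most $2\zeta\ln(2m)/n+4m$ samples. With a known Lyapunov matrix and state resets, this is sharp up to a logarithmic factor as $\zeta\to\infty$.

The exact randomized saving, the case $m\ge n$, and the effect of a prescribed stability margin are not settled here.
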